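# Value convexity and the patient limit of dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality theory for recursive preferences relies on strict discounting. We ask what survives as the discount factor tends to one. The aggregator is value-convex or value-concave, has a first order expansion in the discount rate, and has risk premia bounded by a multiple of the variance. The environment is compact, has finitely many shocks, and is stable under small changes in the initial state, as is every finite partially observed Markov decision process. We prove that the value function converges pointwise, that from each state a single policy is nearly optimal for all sufficiently patient controllers, and that the limit is obtained from undiscounted stopping problems. With consumption in a compact positive range, this covers Epstein–Zin and Ju–Miao smooth ambiguity preferences at all parameter values. For a nested convex risk measure, the variance bound is necessary as well as sufficient for convergence in all such environments.

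*Keywords:* Dynamic programming, Recursive preferences, Ambiguity, Partial observation, Uniform value

## 1. Introduction

Ren and Stachurski (2021) showed that convexity or concavity of the aggregator in continuation values can replace contractivity in dynamic programming. Their theory requires the aggregator to move one bound of the value space strictly inward, by a margin that vanishes as the discount factor $\beta$ approaches one. Later treatments also rest on some form of strict discounting (Bloise et al., 2024; Jaśkiewicz & Nowak, 2026; Peng et al., 2026). Since applications often set $\beta$ close to one, it matters whether values and good policies settle down there. For additive rewards they do, in finite models (Blackwell, 1962), under partial observation (Rosenberg et al., 2002), and in compact nonexpansive models (Renault, 2011; Venel & Ziliotto, 2016).

Much less is known for nonlinear aggregators. Contractivity at each $\beta$ is not enough: zero-sum games have this property, yet their values can oscillate as $\beta\to1$ (Vigeral, 2013; Ziliotto, 2016). The positive results that we know of use finite state spaces and definable operators (Bolte et al., 2015) or ergodicity conditions (Shen et al., 2013). Closest to our question, Al-Najjar and Shmaya (2019) compute the patient limit of Epstein–Zin utility for uncontrolled i.i.d. consumption with an unknown parameter.

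We show that value convexity, or value concavity, yields a long run optimality theory when risk premia are of the order of the variance. In compact, stable environments with finitely many shocks, the patient limit exists, is approached by policies that do not depend on $\beta$, and has an explicit description (Theorem 5). No recurrence condition is imposed. To our knowledge, the result is new even for finite partially observed problems with Epstein–Zin preferences. The bound on risk premia is sharp: every monotone, translation invariant certainty equivalent with unbounded premium per unit of variance has oscillating values in some environment of the same class (Theorem 7).

Our proof draws on several earlier ideas. Excessive majorants go back to Dubins and Savage (1965), and Renault and Venel (2017) combine them with invariant measures to describe additive long run values. Step 2 below adapts the ergodic argument of Venel and Ziliotto (2016). Step 3 uses a perturbed test function in the sense of Evans (1989). Convexity also drives the vanishing discount theorem of Davini et al. (2016) for Hamilton–Jacobi equations. The new difficulty here is that risk adjustments compound over roughly $1/(1-\beta)$ periods, so lifetime value is not an integral against an occupation measure.

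## 2. General results

### 2.1. Preliminaries

Inequalities between functions are pointwise, "increasing" is meant weakly, and $\|\cdot\|$ is the supremum norm. Numbers are identified with constant functions. We write $\lambda=1-\beta$. Terms $o(\lambda)$ and $O(\lambda^2)$ refer to $\lambda\downarrow0$ and are uniform over states, actions, dates and continuation values. We need the following case of a theorem of Du (1990); see also Ren and Stachurski (2021, Theorem 1).

**Theorem 1** (Du). *Let $T$ be an increasing self-map on the functions from a countable set to $[0,1]$. Suppose that, for some $\varepsilon>0$, either $T$ is convex and $T1\le1-\varepsilon$, or $T$ is concave and $T0\ge\varepsilon$. Then $T$ has exactly one fixed point, and its iterates converge uniformly to that point from every initial condition.*

### 2.2. A dynamic decision problem

The state space $(\mathsf X,d)$ and the action space $\mathsf A$ are compact metric spaces, and $\mathsf S$ is a finite set of shocks. Action $a$ in state $x$ produces shock $s$ with probability $p(s|x,a)$, after which the state is $F(x,a,s)$. When $(x,a)$ is understood, $Eu$ and $\operatorname{Var}u$ are the mean and variance of $u\in\mathbb R^{\mathsf S}$ under $p(\cdot|x,a)$. For a function $v$ on $\mathsf X$, we write $v'$ for the vector $s\mapsto v(F(x,a,s))$.

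Values are normalized to lie in $[0,1]$. For each $\lambda\in(0,1)$, an aggregator $H_\lambda(x,a,u)\in[0,1]$ gives lifetime value when $u\in[0,1]^{\mathsf S}$ lists the continuation values. Throughout Section 2 we assume that **(A1)** $p$ and $F$ are Borel measurable and $(x,a)\mapsto Ev'$ is continuous whenever $v$ is, **(A2)** $H_\lambda$ is increasing in $u$, and **(A3)** there are functions $M$ and $f$ with

$$H_\lambda(x,a,u)=M(x,a,u)+\lambda f\big(x,a,M(x,a,u)\big)+o(\lambda), \tag{1}$$

where $f$ is continuous on $\mathsf X\times\mathsf A\times[0,1]$, uniformly Lipschitz in its last argument, and satisfies $f(x,a,0)>0>f(x,a,1)$.

Thus $M$ is a certainty equivalent and $f$ describes substitution over time. The additive case $H_\lambda=\lambda c(x,a)+(1-\lambda)Eu$ has $M=Eu$ and $f(x,a,t)=c(x,a)-t$.

**Assumption 2.1** (*Convex or concave program*). Either $H_\lambda(x,a,\cdot)$ is convex for all $\lambda,x,a$, or it is concave for all $\lambda,x,a$.

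**Assumption 2.2** (*Finite risk aversion*). There is a $K>0$ such that $|M(x,a,u)-Eu|\le K\operatorname{Var}u$ for all $x,a,u$.

The controller maximizes in both cases of Assumption 2.1. Assumption 2.2 is a uniform version of the approximation of Pratt (1964), and it implies that $M$ fixes constants. We do not require $M$ to be continuous in $(x,a)$.

Set $(\sigma,w)=(1,1)$ in the convex case and $(\sigma,w)=(-1,0)$ in the concave case. Define

$$\theta:=4K,\qquad \hat f(x,a,t):=\frac{f(x,a,t)}{|w-t|}\quad(0<t<1).$$

Let $\kappa>0$ be a lower bound for both $f(\cdot,\cdot,0)$ and $-f(\cdot,\cdot,1)$. Fix $\gamma\in(0,1/2)$ such that $f>0$ when $t\le\gamma$ and $f<0$ when $t\ge1-\gamma$.

**Lemma 2.** *Let Assumptions 2.1 and 2.2 hold, and suppress $(x,a)$. For $0<\eta<1$, for $0<t_1\le t_2<1$, and whenever the arguments of $M$ lie in $[0,1]^{\mathsf S}$,*

$$M\big(u+\sigma\eta(y-u)\big)\le(1-\sigma\eta)M(u)+\sigma\eta M(y), \tag{2}$$

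$$e^{-\theta M(u)}\le Ee^{-\theta u}, \tag{3}$$

$$\hat f(t_2)\le\hat f(t_1)-\kappa(t_2-t_1). \tag{4}$$

**Proof.** As the limit of $H_\lambda$, the map $M$ is increasing and convex or concave. In the convex case (2) is immediate. In the concave case, write $u=(z+\eta y)/(1+\eta)$ with $z=(1+\eta)u-\eta y$.

For (3) we truncate, as in the monotone mean–variance model of Maccheroni et al. (2009). Define $m$ by $e^{-\theta m}=Ee^{-\theta u}$ and let $\xi=\min\{u-m,1/(2K)\}$. Then $0\le1-2K\xi\le e^{-2K(u-m)}$. Squaring and taking expectations gives $E(\xi-K\xi^2)\ge0$. Hence

$$M(u)\ge M(m+\xi)\ge m+E\xi-KE\xi^2\ge m.$$

Applying (1) to constants shows that $f$ is convex or concave in $t$ along with $H_\lambda$. In the two cases, respectively,

$$\hat f(t)=-\frac{f(1)-f(t)}{1-t}+\frac{f(1)}{1-t},\qquad \hat f(t)=\frac{f(t)-f(0)}{t}+\frac{f(0)}{t}.$$

In each expression the first term is decreasing and the second has derivative at most $-\kappa$. This gives (4). ∎

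### 2.3. Policies

A *policy* $\pi$ maps finite shock histories to actions. Together with an initial state $x$, it determines actions $A_n$, states $X_n=X_n^x$, and a law $\mathbb P^\pi_x$ on $\mathsf S^{\mathbb N}$. Its *continuation values* are the numbers $u(\omega)\in[0,1]$, indexed by finite histories, that solve

$$u(\omega)=H_\lambda\big(X(\omega),\pi(\omega),(u(\omega s))_{s\in\mathsf S}\big), \tag{5}$$

where $X(\omega)$ is the state reached after $\omega$. The *lifetime value* $v^\pi_\lambda(x)$ is the value of $u$ at the empty history. The *value function* is $v_\lambda:=\sup_\pi v_\lambda^\pi$.

**Proposition 3.** *Let Assumptions 2.1 and 2.2 hold and let $\lambda$ be sufficiently small. For all $x$ and $\pi$, equation (5) has a unique solution, which lies in $[\gamma,1-\gamma]$. If $z\colon\mathsf X\to[0,1]$ satisfies $H_\lambda(x,a,z')\le z(x)$ for all $(x,a)$, then $v_\lambda\le z$.*

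**Proof.** By (1), the operator on the right of (5) maps the constants $0$ and $\gamma$ uniformly strictly up, and the constants $1-\gamma$ and $1$ uniformly strictly down. Theorem 1 gives the first claim. The function $\omega\mapsto z(X(\omega))$ is mapped down, so its iterates decrease to the solution. ∎

In particular, $v_\lambda$ agrees with the value function of Ren and Stachurski (2021) whenever their maximization theorem applies.

Even additive values can oscillate unless the dynamics are restricted. Our restriction does not involve preferences.

**Assumption 2.3** (*Stable environment*). For each $\varepsilon>0$ there is a $d_0>0$ such that, if $d(x,y)<d_0$, then for every policy $\pi$ and event $B$,

$$|\mathbb P^\pi_x(B)-\mathbb P^\pi_y(B)|\le\varepsilon\quad\text{and}\quad\mathbb P^\pi_x\Big\{\sup_n d(X^x_n,X^y_n)>\varepsilon\Big\}\le\varepsilon .$$

This holds trivially if $\mathsf X$ is finite. It also holds if $p$ does not depend on $x$ and each $F(\cdot,a,s)$ is nonexpansive.

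The leading example is a *partially observed Markov decision process* (POMDP). A hidden state $i$ in a finite set moves to $j$ and emits signal $s$ with probability $Q(j,s|i,a)$, which is continuous in $a$. Here $\mathsf X$ is the simplex of beliefs with the $\ell_1$ metric, $p$ is the predictive law of the signal, and $F$ is Bayes' rule. After a signal of probability zero, $F$ leaves the belief unchanged.

**Proposition 4.** *Every such POMDP satisfies (A1) and Assumption 2.3.*

**Proof.** (A1) holds because $p$ is continuous and $F$ is continuous where $p>0$.

Fix $\pi$, and let $Q_\omega$ be the product of the matrices $Q(\cdot,s|\cdot,a)$ along a history $\omega$. This history has probability $\|xQ_\omega\|_1$. When that probability is positive, the resulting belief is $xQ_\omega/\|xQ_\omega\|_1$. If no history in a set $\Omega$ extends another, then

$$\sum_{\omega\in\Omega}\|(x-y)Q_\omega\|_1\le\|x-y\|_1 .$$

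Hence $|\mathbb P^\pi_x(B)-\mathbb P^\pi_y(B)|\le\|x-y\|_1$ for cylinder events, and therefore for all events. Moreover,

$$\|xQ_\omega\|_1\,\|X^x(\omega)-X^y(\omega)\|_1\le2\|(x-y)Q_\omega\|_1 .$$

Summing over the histories at which the beliefs first differ by more than $\varepsilon$ bounds the second probability in Assumption 2.3 by $2\|x-y\|_1/\varepsilon$. ∎

### 2.4. The undiscounted problem

The *long run level* of a path is

$$L:=\sup\Big\{t\in(0,1):\ \liminf_{N\to\infty}\frac1N\sum_{n<N}f(X_n,A_n,t)\ge0\Big\}.$$

With additive rewards, $L$ is the lower long run average reward. In general, (4) shows that $L$ is the unique zero of the continuous function

$$t\mapsto\liminf_{N}\frac1N\sum_{n<N}\hat f(X_n,A_n,t),$$

which decreases at rate at least $\kappa$. Hence $L\in[\gamma,1-\gamma]$. It also follows that two paths with the same actions and uniformly close states have uniformly close levels.

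For $0\le\delta<1$, the level that can be sustained with probability $1-\delta$ is

$$r_\delta(x):=\sup\{t:\ \mathbb P^\pi_x(L\ge t)\ge1-\delta\text{ for some }\pi\}.$$

Call $U\colon\mathsf X\to[0,1]$ *excessive* if $M(x,a,U')\le U(x)$ for all $(x,a)$. Constants are excessive, and so is any infimum of excessive functions. Thus $r_\delta$ has a least excessive majorant $U_\delta$, with values in $[\gamma,1-\gamma]$.

Being convex or concave, $M(x,a,\cdot)$ is continuous on $(0,1)^{\mathsf S}$. So $U_\delta$ is the increasing limit of the iterates of

$$U\mapsto\max\Big\{r_\delta,\ \sup_aM(\cdot,a,U')\Big\}$$

started at $r_\delta$. In other words, it is the value of an undiscounted control and stopping problem with terminal reward $r_\delta$.

### 2.5. Main result

**Theorem 5.** *If (A1)–(A3) and Assumptions 2.1–2.3 hold, then*

*(a) The limit $v^*(x):=\lim_{\lambda\downarrow0}v_\lambda(x)$ exists for every $x\in\mathsf X$.*

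*(b) For every $x$ and $\varepsilon>0$, there are a policy $\pi$ and a $\lambda_0>0$ such that $v^\pi_\lambda(x)\ge v_\lambda(x)-\varepsilon$ for all $\lambda<\lambda_0$.*

*(c) $U_\delta\to v^*$ uniformly as $\delta\downarrow0$.*

*(d) If $M(x,a,u)=\chi^{-1}(E\chi(u))$ for a continuous, strictly increasing $\chi$, then $\chi(v^*(x))=\sup_\pi\mathbb E^\pi_x\,\chi(L)$.*

Part (c) separates the two components of preferences. Substitution over time determines the terminal reward $r_\delta$, which does not involve $M$. Attitudes to risk and ambiguity enter only through the stopping problem.

**Proof.** Define $V(x):=\sup_\pi\liminf_{\lambda\downarrow0}v^\pi_\lambda(x)$.

*Step 1: lower bound.* We claim that for each $\varepsilon>0$ there is a $\delta\in(0,1)$ with

$$V\ge r_\delta-2\varepsilon. \tag{6}$$

Suppose that $\mathbb P_x^\pi(L\ge t)\ge1-\delta$, where $\delta$ is chosen below. Then $t\le1-\gamma$, and we may assume that $t-\varepsilon>\gamma$. Let $\psi$ be a primitive of $1/|w-\cdot|$ on $(0,1)$; its slope is at least one. Put

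$$T:=\frac{4(\psi(1-\gamma)-\psi(\gamma))}{\kappa\varepsilon},\qquad N:=\lceil T/\lambda\rceil .$$

Define a process of promised values by

$$\ell_0=t-\varepsilon,\qquad\ell_{n+1}=\ell_n-\lambda f(X_n,A_n,\ell_n),$$

and stop it at the first date $\tau$ with $\ell_\tau\notin(\gamma,t)$ or $\tau=N$. For small $\lambda$ it stays in $[\gamma/2,1-\gamma/2]$. Note that $\ell_{n+1}$ is known at date $n$.

Let $\Sigma_n=\sum_{k<n}\hat f(X_k,A_k,t)$, and let $B_\lambda$ be the event that $\lambda\Sigma_n\ge-\varepsilon/2$ for all $n\le N$. A path with $L\ge t$ has $\liminf_n\Sigma_n/n\ge0$, and so belongs to $B_\lambda$ for all small $\lambda$. Hence $\liminf_\lambda\mathbb P^\pi_x(B_\lambda)\ge1-\delta$.

If $n<\tau$ and $\ell_n\le t-\varepsilon/2$, then (4) gives, for small $\lambda$,

$$\psi(\ell_{n+1})-\psi(\ell_n)=-\lambda\hat f(X_n,A_n,\ell_n)+O(\lambda^2)\le-\lambda(\Sigma_{n+1}-\Sigma_n)-\lambda\kappa\varepsilon/4 .$$

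Since $\psi(t-\varepsilon)+\varepsilon/2\le\psi(t-\varepsilon/2)$, induction shows that on $B_\lambda$,

$$\psi(\ell_n)\le\psi(t-\varepsilon/2)-n\lambda\kappa\varepsilon/4\qquad(n\le\tau).$$

By the choice of $T$, it follows that $\ell_\tau\le\gamma$ on $B_\lambda$.

Now let $u_n$ be the continuation value at date $n$, and let $m_n$ be the certainty equivalent $M$ of the next continuation values. Measure the shortfall from the promise by

$$D_n:=(e^{-\theta u_n}-e^{-\theta\ell_n})^+ .$$

For $n<\tau$, put $\Phi(m)=e^{-\theta m}(1-\theta\lambda f(X_n,A_n,m))$. By (1) and the definition of $\ell_{n+1}$,

$$e^{-\theta u_n}=\Phi(m_n)+o(\lambda),\qquad e^{-\theta\ell_n}=\Phi(\ell_{n+1})+o(\lambda).$$

As a function of $e^{-\theta m}$, the map $\Phi$ is increasing for small $\lambda$ and has Lipschitz constant at most $1+C\lambda$, where $C$ depends only on $\theta$ and $f$. Write $\mathbb E_n$ for expectation given the history at date $n$. By (3) and Jensen's inequality,

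$$D_n\le(1+C\lambda)(e^{-\theta m_n}-e^{-\theta\ell_{n+1}})^++o(\lambda)\le(1+C\lambda)\,\mathbb E_nD_{n+1}+o(\lambda).$$

We have $D_\tau\le1$ always, and $D_\tau=0$ on $B_\lambda$ because $u_\tau\ge\gamma$. Iterating up to $\tau\le N$ yields $\limsup_\lambda D_0\le e^{CT}\delta$.

Finally, $\ell_0-u_0\le e^\theta D_0/\theta$. So any $\delta\in(0,1)$ with $e^{CT+\theta}\delta\le\theta\varepsilon$ gives $\liminf_\lambda v_\lambda^\pi(x)\ge t-2\varepsilon$. This choice does not depend on $x$, $\pi$ or $t$, which proves (6).

*Step 2: a corrector.* We claim that for all $\delta\in(0,1)$ and $\varepsilon>0$ there is a bounded function $b$ on $\mathsf X$ with

$$\hat f(x,a,r_\delta(x))+Eb'-b(x)\le\varepsilon\quad\text{for all }(x,a). \tag{7}$$

Let $g(x)=\sup\{r_0(y):d(x,y)<d_0\}$. This function is lower semicontinuous and dominates $r_0$. Suppose a policy achieves $L\ge t$ almost surely from $y$. By Assumption 2.3, the same policy achieves nearly the same level from any nearby $x$ with probability at least $1-\delta$. So, for small $d_0$, the function $g$ exceeds $r_\delta$ by at most any prescribed amount. As $\hat f$ is decreasing and Lipschitz in $t\in[\gamma,1-\gamma]$, we can choose $d_0$ so that

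$$\hat f(x,a,r_\delta(x))\le h(x,a)+\varepsilon/2,\qquad\text{where }h(x,a):=\hat f(x,a,g(x)).$$

The function $h$ is bounded and upper semicontinuous.

Let $J_n(x)=\sup_\pi\mathbb E^\pi_x\sum_{k<n}h(X_k,A_k)$. Concatenating policies gives $h(x,a)+EJ_n'\le J_{n+1}(x)$. Hence $b=N^{-1}\sum_{n<N}J_n$ satisfies $h+Eb'-b\le J_N/N$. It suffices to find an $N$ with $J_N/N\le\varepsilon/2$ on $\mathsf X$.

Suppose there is none. For each $N$, choose a state and a policy for which the average $\mu_N$ of the laws of $(X_n,A_n)$, $n<N$, satisfies $\int h\,d\mu_N>\varepsilon/2$. Let $\mathcal I$ be the set of probability measures $\mu$ on $\mathsf X\times\mathsf A$ such that

$$\int\big(Ev'-v(x)\big)\,d\mu=0\quad\text{for all continuous }v.$$

By (A1), $\mathcal I$ is convex and weakly compact, and it contains every weak limit point of $(\mu_N)$. By upper semicontinuity and Bauer's maximum principle, some extreme point $\mu$ of $\mathcal I$ has $\int h\,d\mu\ge\varepsilon/2$.

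Write $\mu(dx,da)=\nu(dx)\mu(da|x)$. Draw $X_0$ from $\nu$ and each $A_n$ from $\mu(\cdot|X_n)$. Then $(X_n,A_n)$ is a stationary Markov chain. Every invariant law of this chain lies in $\mathcal I$, so $\mu$ is extreme among those laws and the chain is ergodic. Choose $t\in[\gamma,1-\gamma]$ with $\int\hat f(x,a,t)\,d\mu=0$. Birkhoff's theorem gives $L=t$ almost surely.

We can generate $A_n$ as a Borel function of $X_n$ and the $n$th term of an independent i.i.d. uniform sequence. Conditional on $X_0=y$ and on that sequence, the actions follow a policy in the sense of Section 2.3. By Fubini's theorem, $g(y)\ge r_0(y)\ge t$ for $\nu$-almost every $y$. Then $\int h\,d\mu\le\int\hat f(x,a,t)\,d\mu=0$, a contradiction. This proves (7).

*Step 3: upper bound.* We claim that for each $\delta\in(0,1)$,

$$\limsup_{\lambda\downarrow0}\ \sup_x\,\big(v_\lambda(x)-U_\delta(x)\big)\le0. \tag{8}$$

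Write $U=U_\delta$ and $q=e^{-\theta U}$. Fix $\eta,\alpha\in(0,\gamma/2)$ with $16K\alpha\le1$, and take $b$ from (7) with $\varepsilon=\kappa\eta\gamma/4$. Define

$$z_0:=U+\eta|w-U|-\eta\alpha q^2,\qquad\zeta:=|w-z_0|,\qquad z:=z_0+\lambda\zeta b .$$

Then $U+\eta\gamma/2\le z_0\le U+\eta$ and $\gamma/2\le\zeta\le1$. We also have

$$z=U+\sigma\eta(y-U),\qquad\text{where }y:=w-\sigma\alpha q^2+\sigma(\lambda/\eta)\zeta b .$$

Since $q\ge e^{-\theta}$, both $y$ and $z$ take values in $[0,1]$ for small $\lambda$.

Fix $(x,a)$, and evaluate unprimed functions at $x$. By (2), excessivity of $U$ and Assumption 2.2,

$$M(x,a,z')\le U+\eta|w-U|-\eta\alpha E(q')^2+\lambda E(\zeta'b')+\eta K\operatorname{Var}y'. \tag{9}$$

Let $\Delta^2=E(q'-q)^2$ with $\Delta\ge0$. We estimate the last three terms of (9).

First, (3) and excessivity give $Eq'\ge q$, and therefore $E(q')^2\ge q^2+\Delta^2$. Second, $\zeta$ is a Lipschitz function of $q$, so $E(\zeta'b')\le\zeta Eb'+C_1\Delta$, where $C_1$ does not depend on $x$, $a$ or $\lambda$. Third,

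$$\operatorname{Var}y'\le2\alpha^2E\big((q')^2-q^2\big)^2+2(\lambda\|b\|/\eta)^2\le8\alpha^2\Delta^2+O(\lambda^2).$$

Substituting in (9) and using $16K\alpha\le1$, we obtain

$$M(x,a,z')\le z_0+\lambda\zeta Eb'+\lambda C_1\Delta-\tfrac12\eta\alpha\Delta^2+O(\lambda^2)\le z_0+\lambda\zeta Eb'+O(\lambda^2).$$

The last inequality follows by maximizing over $\Delta$. Thus, up to second order terms, the corrector is valued at no more than its ordinary expectation, however risky the transition.

For small $\lambda$ the map $m\mapsto m+\lambda f(x,a,m)$ is increasing. Since $f(x,a,z_0)=\zeta\hat f(x,a,z_0)$, equation (1) now gives

$$H_\lambda(x,a,z')\le z+\lambda\zeta\big[\hat f(x,a,z_0)+Eb'-b\big]+o(\lambda).$$

As $z_0\ge r_\delta+\eta\gamma/2$, inequalities (4) and (7) bound the bracket by $-\kappa\eta\gamma/4$. Hence $H_\lambda(x,a,z')\le z(x)$ for all $(x,a)$ once $\lambda$ is small. Proposition 3 yields $v_\lambda\le U+\eta+\lambda\|b\|$. Since $\eta$ can be arbitrarily small, (8) follows.

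*Step 4: parts (a)–(c).* The function $V$ is excessive. To see this, take action $a$ and, after shock $s$, follow a policy that nearly attains the supremum defining $V(F(x,a,s))$. Then apply (5), (1) and continuity of $M(x,a,\cdot)$ on $(0,1)^{\mathsf S}$.

Fix $\eta\in(0,\gamma)$. By (2) with $y=w$, the function $V+\eta|w-V|$ is also excessive. It is at least $V+\eta\gamma$, so by (6) it dominates $r_\delta$ for all small $\delta>0$. For such $\delta$ it dominates $U_\delta$, and (8) gives

$$V\le\liminf_{\lambda\downarrow0}v_\lambda\le\limsup_{\lambda\downarrow0}v_\lambda\le U_\delta\le V+\eta .$$

This proves (a) and (c), with $v^*=V$. Part (b) follows from the definition of $V$.

*Step 5: part (d).* Let $G(x)=\sup_\pi\mathbb E_x^\pi\chi(L)$ and $c_0=\chi(1)-\chi(0)$. Since $L$ does not depend on the first period, concatenating policies gives $EG'\le G$. Also $\chi(r_\delta)\le G+\delta c_0$. Hence $\chi^{-1}(\min\{G+\delta c_0,\chi(1)\})$ is an excessive majorant of $r_\delta$, and (c) gives $\chi(v^*)\le G$.

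Conversely, fix $\pi$ and $\delta\in(0,1)$. For each rational $t$, Lévy's zero–one law shows that, almost surely on $\{L\ge t\}$, we have $r_\delta(X_n)\ge t$ for all large $n$. Thus $\liminf_nU_\delta(X_n)\ge L$ almost surely. Since $\chi(U_\delta(X_n))$ is a bounded supermartingale, $\chi(U_\delta(x))\ge\mathbb E^\pi_x\chi(L)$. Letting $\delta\downarrow0$ completes the proof. ∎

## 3. Applications

Assumption 2.1 need only hold after a change of units, as in Ren and Stachurski (2021) and Stachurski and Zhang (2026). For smooth homothetic preferences, one change of units works for all $\lambda$. We use an exponential transformation, which Grand-Clément and Petrik (2022) also apply to regularized robust problems.

Measure utility and consumption in logarithms. For $\rho\in\mathbb R$ and continuous $c$, consider

$$H_\lambda(x,a,u)=W_\lambda\big(c(x,a),R(x,a,u)\big),\qquad W_\lambda(c,m)=\frac1\rho\log\big(\lambda e^{\rho c}+(1-\lambda)e^{\rho m}\big). \tag{10}$$

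Zero exponents are read as limits, so $\rho=0$ gives $W_\lambda=\lambda c+(1-\lambda)m$. We call $R\colon\mathbb R^{\mathsf S}\to\mathbb R$ *monetary* if it is increasing, $R(0)=0$, and $R(u+t)=R(u)+t$ for constants $t$. In logarithms, this last property expresses homotheticity.

**Proposition 6.** *Suppose that each $R(x,a,\cdot)$ is monetary and twice continuously differentiable, with gradient $p(\cdot|x,a)$ at zero. Suppose also that, for some constant $K_0$,*

$$\sum_j|\partial_i\partial_jR|\le K_0\,\partial_iR\quad\text{for all }i,x,a,u. \tag{11}$$

*Then, after an increasing change of units that does not depend on $\lambda$, the aggregators (10) satisfy (A2), (A3), the convex case of Assumption 2.1, and Assumption 2.2.*

**Proof.** Let $I=[\min c-1,\max c+1]$ and $\vartheta>\max\{K_0,|\rho|\}$. Let $\varphi$ be the increasing affine transform of $m\mapsto-e^{-\vartheta m}$ that maps $I$ onto $[0,1]$. The aggregators (10) are increasing and map $I^{\mathsf S}$ into $I$, so (A2) holds in the units $\varphi$.

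Differentiating twice along lines shows that a $C^2$ function $G$ is convex in these units if, for all vectors $k$,

$$\sum_{i,j}k_ik_j\,\partial_i\partial_jG+\vartheta\Big[\sum_ik_i^2\,\partial_iG-\Big(\sum_ik_i\,\partial_iG\Big)^2\Big]\ge0. \tag{12}$$

For $G=W_\lambda(c,\cdot)$, this follows from $\partial^2G=\rho\,\partial G\,(1-\partial G)$ and $0<\partial G<1$.

For $G=R(x,a,\cdot)$, adding a constant to $k$ leaves the left side of (12) unchanged, so we may assume that $\sum_ik_i\partial_iR=0$. By (11) and $|k_ik_j|\le(k_i^2+k_j^2)/2$, the first sum is at most $K_0\sum_ik_i^2\partial_iR$ in absolute value, and (12) follows. An increasing convex function of a convex function is convex, so Assumption 2.1 holds.

Expanding $W_\lambda$ in $\lambda$ gives (A3), with

$$f(x,a,\varphi(m))=\frac{d\varphi}{dm}(m)\,\frac{e^{\rho(c(x,a)-m)}-1}{\rho}. \tag{13}$$

By (11) and Gronwall's inequality, $\partial_iR\le e^{K_0|I|}p(i|x,a)$ on $I^{\mathsf S}$, where $|I|$ is the length of $I$. Taylor's formula at the constant $Eu$, together with the Hessian bound above, then bounds $|R(u)-Eu|$ by a fixed multiple of $\operatorname{Var}u$. The same is true of $|\varphi(Eu)-E\varphi(u)|$. Since $\varphi$ and $\varphi^{-1}$ are Lipschitz, Assumption 2.2 follows. ∎

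### 3.1. Epstein–Zin preferences

Let consumption $C(x,a)$ be positive and continuous. The preferences of Epstein and Zin (1989) lead to the Bellman equation

$$v(x)=\sup_a\Big\{(1-\beta)C(x,a)^\rho+\beta\big[E(v')^{\rho_1}\big]^{\rho/\rho_1}\Big\}^{1/\rho}.$$

By homogeneity, the factor $1-\beta$ only rescales utility and does not affect the ranking of policies.

In logarithms this is (10) with $R=\rho_1^{-1}\log Ee^{\rho_1u}$, which satisfies (11) with $K_0=2|\rho_1|$. Theorem 5 therefore applies for all $\rho$ and $\rho_1$, in every environment satisfying (A1) and Assumption 2.3. By (13) and part (d),

$$v^*(x)=\sup_\pi\big[\mathbb E^\pi_x\,\bar C^{\rho_1}\big]^{1/\rho_1},\qquad\bar C:=\liminf_{N\to\infty}\Big(\frac1N\sum_{n<N}C(X_n,A_n)^\rho\Big)^{1/\rho}.$$

A patient Epstein–Zin controller averages consumption along each path using the substitution parameter, and then across paths using the risk parameter. This carries the analysis of Al-Najjar and Shmaya (2019) over to problems in which the hidden state moves, and in which actions affect both its motion and what is learned about it. Consumption may depend on the latest signal, since that signal can be included in the hidden state.

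### 3.2. Ambiguity aversion

Consider a POMDP, and let $Q(s|i,a)$ be the law of the signal given hidden state $i$. In logarithms, the smooth ambiguity preferences of Ju and Miao (2012) take the form (10) with

$$R(x,a,u)=\frac1{\rho_2}\log\sum_ix_i\Big[\sum_sQ(s|i,a)\,e^{\rho_1u(s)}\Big]^{\rho_2/\rho_1}.$$

This map is monetary, and its gradient at zero is the predictive law. It composes two layers of the type used in Section 3.1, so the chain rule gives (11) with $K_0=2|\rho_1|+2|\rho_2|$. By Propositions 4 and 6, parts (a)–(c) of Theorem 5 hold for every triple $(\rho,\rho_1,\rho_2)$.

### 3.3. Risk measures

Fix a law $p$ with full support on $\mathsf S$, where $|\mathsf S|\ge2$, and fix a monetary map $R$. Consider

$$H_\lambda(x,a,u)=\lambda c(x,a)+(1-\lambda)R(u). \tag{14}$$

When $R$ is concave, $-R$ is a convex risk measure, and (14) is a nested criterion of the kind studied by Ruszczyński (2010). The risk measure acts on value per period. Applying a fixed entropic risk measure to total rewards is a different scaling, associated with Howard and Matheson (1972), which we do not treat.

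The aggregator (14) is a contraction. Hence lifetime values are well defined and the comparison in Proposition 3 remains valid. Define

$$\Theta:=\sup\Big\{\frac{Eu-R(u)}{\operatorname{Var}u}:\ u\text{ nonconstant}\Big\}.$$

Call an environment *admissible* if shocks are i.i.d. with law $p$, the reward $c$ is continuous, and (A1) and Assumption 2.3 hold.

**Theorem 7.** *Let $R$ be monetary.*

*(a) If $R$ is concave and $\Theta<\infty$, then parts (a)–(c) of Theorem 5 hold in every admissible environment.*

*(b) If $\Theta=\infty$, then there is an admissible environment, with countably many states, two actions and rewards in $\{0,1\}$, in which some state $x$ satisfies*

$$\liminf_{\lambda\downarrow0}v_\lambda(x)\le\tfrac1{10}\quad\text{and}\quad\limsup_{\lambda\downarrow0}v_\lambda(x)\ge\tfrac15 .$$

**Proof.** For (a), concavity gives, for $0<t<1$,

$$R(u)\le R(tu)/t\le-R(-tu)/t\le Eu+t\,\Theta\operatorname{Var}u .$$

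Letting $t\downarrow0$, we get $0\le Eu-R(u)\le\Theta\operatorname{Var}u$. After an affine rescaling of $[\min c-1,\max c+1]$, the concave case of Theorem 5 applies.

For (b), we build a ladder on which rewards are high. From far up the ladder a fall to the ground is very unlikely, but a patient controller evaluates it as nearly certain.

*The steps.* Let $h_k=2^{-k}/20$ and $\theta_k=k/h_k$ for $k\ge1$. We first find rational vectors $\xi^k$ with

$$\|\xi^k\|<h_k,\qquad Ee^{-\theta_k\xi^k}<1,\qquad R(\xi^k)<0. \tag{15}$$

For arbitrarily large $\Lambda$ there is a $u\ne0$ with $Eu=0$ and $-R(u)\ge\Lambda\operatorname{Var}u$. Since $-R(u)\le\|u\|$ and $\operatorname{Var}u\ge\|u\|^2\min_sp(s)$, we have $\|u\|\to0$ as $\Lambda\to\infty$. Once $\theta_k\|u\|\le1$,

$$Ee^{-\theta_ku}\le1+\theta_k^2\operatorname{Var}u<e^{\theta_k^2\operatorname{Var}u}.$$

So $u+\theta_k\operatorname{Var}u$ satisfies (15) for large $\Lambda>\theta_k$. By continuity, so does a nearby rational vector.

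*The ladder.* Rung $k\ge1$ consists of the states $(k,j)$, where $j$ ranges over the positive elements of a discrete subgroup of $\mathbb R$ that contains $h_k$ and the entries of $\xi^k$. Put $o_k=(k,h_k)$, and let $o_0$ be an isolated absorbing state with reward $0$. Regardless of the action, shock $s$ moves $(k,j)$ to $(k,j+\xi^k(s))$ if $j+\xi^k(s)>0$, and to $o_{k-1}$ otherwise. Give the union of the rungs the discrete topology, and compactify it by a single absorbing point $\infty$. The reward is $1$ on the rungs and at $\infty$.

By (15) and the maximal inequality for nonnegative supermartingales, a random walk with step $\xi^k$ ever falls $D$ or more below its starting point with probability at most $e^{-\theta_kD}$. In particular, a path from $o_k$ leaves rung $k$ with probability at most $e^{-k}$.

Let $B$ be a finite set of ladder states other than $\infty$, and let $k_0$ exceed the index of every rung that meets $B$. From any rung above $k_0$, the probability of ever reaching $B$ is at most $e^{-k_0}$. From $(k,j)$ with $k\le k_0$, it tends to zero as $j\to\infty$. Since $k_0$ can be arbitrarily large,

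$$\mathbb P_x(\text{the path ever visits }B)\to0\quad\text{as }x\to\infty. \tag{16}$$

*Values on the ladder.* A path from $o_k$ collects reward $1$ for at least $k$ periods, so

$$v_\lambda(o_k)\ge1-(1-\lambda)^k. \tag{17}$$

For an upper bound, let $z(o_0)=0$ and $z(i,j)=j+h_i+2\sum_{l<i}h_l$. Since $\|\xi^i\|<h_i$, we have $0\le z'\le z+\xi^i$ on rung $i$. Put $\lambda_k=\min_{i\le k}(-R(\xi^i))>0$. If $\lambda\le\lambda_k$, then on each rung $i\le k$,

$$\lambda+(1-\lambda)R(z')\le\lambda+z+R(\xi^i)\le z .$$

The first $k$ rungs and $o_0$ form an invariant set. Comparison with $\min\{z,1\}$ on this set gives

$$v_\lambda(o_i)\le z(o_i)\le\tfrac1{10}\qquad(i\le k,\ \lambda\le\lambda_k). \tag{18}$$

*The waiting line.* In the spirit of an example of Lehrer and Sorin (1992), we make access to high rungs depend on waiting. Add states $n=0,1,2,\dots$ with a separate limit point $\infty_0$, all with reward $0$. The action "wait" sends $n$ to $n+1$ and fixes $\infty_0$. The action "go" sends $n$ to $o_{k(n)}$ and $\infty_0$ to $\infty$, where $k(n)\to\infty$ is chosen below.

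The state space is compact and metrizable, and the reward is continuous. Two distinct states that are close together are either both near $\infty$ or both near $\infty_0$. In the first case, (16) shows that both paths stay near $\infty$ forever with high probability. In the second case, a common policy keeps both near $\infty_0$ until it moves both near $\infty$. Thus Assumption 2.3 holds. The same observations give (A1) at the two limit points, and all other states are isolated.

Let $n_1=1$. Given $n_i$, set $\epsilon_i=\min\{\lambda_{n_i},1/(i+1)\}$, and choose $n_{i+1}>n_i$ with $(1-\epsilon_i)^{n_{i+1}}\le1/10$. Define $k(0)=1$, and $k(n)=n_i$ for $n_i\le n<n_{i+1}$. At the first waiting state,

$$v_\lambda(0)=\sup_{n\ge0}\,(1-\lambda)^{n+1}v_\lambda(o_{k(n)}).$$

At $\lambda=\epsilon_i$ every term is at most $1/10$: by (18) if $n<n_{i+1}$, and by the choice of $n_{i+1}$ otherwise. At $\lambda=1/n_i$, the term $n=n_i$ and (17) give a lower bound that tends to $e^{-1}(1-e^{-1})>1/5$. ∎

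Thus, for a convex risk measure, patient values converge in all admissible environments if and only if $\Theta<\infty$. A concave, positively homogeneous $R$ other than the mean has $R(u)<Eu$ for some $u$, and scaling $u$ toward zero gives $\Theta=\infty$. Convergence therefore fails in some admissible environment for every coherent risk measure other than the negative of the mean, including conditional value-at-risk. Part (b) also covers every monetary certainty equivalent with first order risk aversion in the sense of Segal and Spivak (1990).

## 4. Conclusion

Value convexity and value concavity remain effective as discounting vanishes, which is not true of contractivity alone. In compact, stable environments with finitely many shocks, and under a variance bound on risk premia, they deliver a patient limit and policies that are nearly optimal for all discount factors close to one. For nested convex risk measures, the variance bound is exactly what convergence across these environments requires.

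The convergence of $v_\lambda$ proved here is pointwise, and the nearly optimal policies may depend on the initial state and on history. We have not treated continuous shocks. Nor have we determined which risk measures with $\Theta=\infty$ already fail in finite POMDPs.
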